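# How Many Agents Must a Global Decision Maker Sample? Tight Bounds for Heterogeneous, Interacting Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a cooperative system in which a global agent steers $n$ local agents, of which only $k$ random ones are observed at each step. The local agents take their own actions, may all have different dynamics and rewards, and interact through an arbitrary dense network. We determine how large $k$ must be. If every agent has at most $q$ actions and the horizon $H$ is fixed, then
$$k=\tilde\Theta\big((\log q)^{H+1}/\epsilon^2\big)$$
is necessary and sufficient to come within $\epsilon$ of the best centralized, fully informed policy. Without interactions the exponent is $H$. Neither $k$ nor the running time of our algorithm depends on $n$ or on the sizes of the state spaces. For an infinite horizon with discount $\gamma$, the best optimality gap decays polynomially in $k$, with exponent $(1+o(1))\ln(1/\gamma)/\ln\ln q$ as $q\to\infty$. So the rate $1/\sqrt k$ survives arbitrary heterogeneity at every fixed horizon, but local actions can destroy it at an infinite one.

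## 1 Introduction

A grid operator that sets prices for many households acts on a system whose joint state is too large to observe or tabulate. Tabular reinforcement learning (RL) on this state takes time exponential in the number $n$ of local agents. When the agents are interchangeable, mean-field RL (Yang et al., 2018) lowers the cost to a polynomial in $n$, whose degree grows with the local state space.

Anand and Qu (2024) proposed to remove the dependence on $n$ by subsampling. Their global agent learns on a system of $k$ local agents and then acts on a fresh sample at each step. They state an optimality gap of $\tilde O(1/\sqrt k)$ for local agents that take no actions and do not interact. Later work adds local actions (Anand, Karmarkar and Qu, 2025) and graphon weights (Anand et al., 2026). The tabular guarantees in this line describe the population by a histogram over a small local state space. Anand and Qu leave open the cases of truly heterogeneous agents and of graphs other than the star.

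Histograms cannot handle these cases. Once an agent's identity is part of its state, all $n$ states are distinct, and the sample is at total variation distance at least $1-k/n$ from the population. A plan computed on the sample does not even name an action for an unsampled agent. This leads to the question: *how many agents must be observed in order to control a population in which no two agents are alike?*

**Contributions.** We answer this question, up to logarithmic factors, at every fixed horizon.

- **Algorithm.** `SUBSAMPLE-EXTEND` plans on one sample and uses a second sample to turn the plan into a rule that any agent can apply to its own state. It needs only a simulator.
- **Theoretical Guarantee.** Its optimality gap is $\tilde O(\sqrt{(\log q)^{H+1}/k})$, with no assumption of similarity between agents or regularity of the network (Theorem 3.1). This extends to Lipschitz mean-field interactions (Theorem 3.5).
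- **Matching Lower Bound.** Each step of the horizon costs a factor of order $\log q$ in the sample size, even when the model is known (Theorem 3.2). The two bounds also give the asymptotic exponent in the discounted setting (Corollary 3.4).

## 2 Preliminaries

**Notation.** A signed measure on a finite set $\mathcal X$ is a vector $\xi\in\mathbb R^{\mathcal X}$, and $\xi(f)=\sum_x\xi(x)f(x)$. We write $\mathcal P(\mathcal X)$ for the probability measures and $|M|$ for the mass of a nonnegative measure $M$. Inequalities between measures are pointwise. The empirical distribution of $x\in\mathcal X^k$ is $F_x=\frac1k\sum_j\delta_{x_j}$. The image of $\xi$ under a Markov kernel $P$ is $\xi P$. For a decision rule $\pi$, the law of $(s,a)$ with $s\sim\mu$ and $a\sim\pi(s)$ is $\mu\otimes\pi$. The letter $C$ denotes absolute constants.

### 2.1 Problem Formulation

**Problem Statement.** The global agent has state $g\in\mathcal S_g$ and action $b\in\mathcal A_g$. Local agent $i\in[n]$ has a state and action $z_i=(s_i,a_i)\in\mathcal Z:=\mathcal S_l\times\mathcal A_l$. Fix an *arity* $d\ge1$. After the actions are chosen, each agent $i$ meets partners $j_2,\dots,j_d$, drawn independently and uniformly from $[n]$. All agents then move independently:
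$$g'\sim P_g(\cdot\mid g,b),\qquad s_i'\sim P_{g,b}(\cdot\mid z_i,z_{j_2},\dots,z_{j_d}).$$
The reward is the average of a function $r_{g,b}:\mathcal Z^d\to\mathbb R$ over all $d$-tuples of agents, that is, $F_z^{\otimes d}(r_{g,b})$. The value $V^\pi_{n,H}(g,s)$ of a policy is its expected reward over $H$ steps, discounted by $\gamma\in(0,1]$. The maximum over all centralized, fully informed policies is $V^*_{n,H}(g,s)$.

**Assumption 2.1.** All state and action spaces are finite, $|\mathcal A_g|,|\mathcal A_l|\le q$ for some $q\ge2$, and $0\le r_{g,b}\le1$.

**Definition 2.2 ($k$-sample policy).** At each step, $k$ indices are drawn independently and uniformly, and the current states of those agents are announced. The *public history* consists of the global states and the announcements. In a $k$-sample policy, the global action depends only on the public history. A local action depends only on the public history and that agent's own past and present states. The policy may use shared and private randomness and may depend on the model.

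For given $q,d,H,\gamma$, the minimax gap is
$$\mathrm{Gap}(k)=\sup_{\text{models},\ n\ge k}\ \ \inf_{k\text{-sample }\pi}\ \ \max_{g,s}\ \big[V^*_{n,H}(g,s)-V^\pi_{n,H}(g,s)\big].$$
Let $k^*(\epsilon)$ be the least $k$ with $\mathrm{Gap}(k)\le\epsilon$.

**Remark 2.3.** Since $|\mathcal S_l|$ is unrestricted, a state may contain the agent's name. Every agent, and every tuple of agents, can then have its own kernel and reward. An arbitrary weight matrix $W\in[0,1]^{n\times n}$ is modeled by letting a meeting of $i$ with $j$ take effect with probability $W_{ij}$. Up to rescaling rewards, the case $d=1$ contains the model of Anand, Karmarkar and Qu (2025). Adding $|\mathcal A_l|=1$ gives the setting of Anand and Qu (2024).

### 2.2 Related Work

*Subsampling in multi-agent RL.* The methods of Anand and Qu (2024), Anand, Karmarkar and Qu (2025) and Anand et al. (2026) store tables whose size grows with the local state space, and they encode differences in dynamics by types. Anand and Karmarkar (2026) also list limited heterogeneity as a restriction. The bound of Anand and Qu is stated with a logarithmic dependence on $|\mathcal S_l|$. Its proof, however, bounds a total variation distance by the largest coordinate deviation, which fails on large state spaces. We use no result from these papers.

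*Mean-field control.* Motte and Pham (2022) compare finite and infinite populations under common noise through their Bellman operators, as we do in Appendix C. Their rate is governed by the Wasserstein convergence of empirical measures and so depends on the dimension of the state space.

*Dense constraint satisfaction.* For $H=1$, our problem is essentially a dense Max-CSP. Alon et al. (2003) showed that $\tilde O(\epsilon^{-4})$ sampled variables determine its value. The optimal order $\epsilon^{-2}$ was recently reached for Max-Cut and for constant alphabets (Bei and Wu, 2026; Bender and Krauthgamer, 2026; He, 2026). These static results do not cover feedback policies, in which an agent's choices depend on a growing tree of common and private events. Our greedy extension adapts an idea of Mathieu and Schudy (2008) and Yaroslavtsev (2014). The latter uses a second sample of size $O(\epsilon^{-4}\log^2q)$, whereas our two samples have the same size.

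*Other Related Works.* The upper bound uses the sequential complexities of Rakhlin, Sridharan and Tewari (2015). Lemma A.2 follows their chaining method, with a predictor in the style of Littlestone (1988). For related contraction inequalities see Foster and Rakhlin (2019) and Block, Dagan and Rakhlin (2021). The lower bound combines Assouad's method with ideas from the sum-check protocol (Lund et al., 1992) and the protocol of Aaronson and Wigderson (2009).

### 2.3 Technical Background

**Q-functions.** The same kernels define a system with any number $N$ of local agents. Let $Q^*_{N,h}(g,b,z)$ be its optimal $Q$-function with $h$ steps remaining. By symmetry it depends on $z$ only through $F_z$.

**Mean-field Transformation.** Let $\mathcal L(\mu)$ be the set of measures in $\mathcal P(\mathcal Z)$ with state marginal $\mu$. Set $V_0=0$ and
$$Q_h(g,b,\nu)=\nu^{\otimes d}(r_{g,b})+\gamma\,\mathbb E_{g'}V_{h-1}(g',\nu^{\otimes d}P_{g,b}),\qquad V_h(g,\mu)=\max_b\max_{\nu\in\mathcal L(\mu)}Q_h(g,b,\nu).\tag{1}$$

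## 3 Method and Theoretical Results

### 3.1 Proposed Method: `SUBSAMPLE-EXTEND`

The method observes $2k$ agents per step. It scores candidate plans in a simulated system of $N=k^5$ agents. These are copies of the observed agents and of the agent who is choosing an action, so no further observations are needed.

**Algorithm 1 (Evaluation).** The input is $h$, $g$, a random seed, and a list of at most $q^{k+1}$ pairs $(b,\nu)$, where the weights of each $\nu$ are multiples of $1/N$.

1. For each pair, form $z\in\mathcal Z^N$ with $F_z=\nu$.
2. Estimate $Q^*_{N,h}(g,b,z)$ by sparse sampling (Kearns, Mansour and Ng, 2002). That is, simulate $m_0$ successors, recursively estimate the best $Q$-value at each, and add $\gamma$ times their average to the reward.

**Algorithm 2 (Execution, with $h$ steps remaining).** All comparisons use Algorithm 1, with independent public seeds numbered $0,\dots,k$ that are drawn afresh at each step.

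1. Observe the states $x_1,\dots,x_k$ and $y_1,\dots,y_k$ of $2k$ random agents.
2. *Plan.* Using seed $0$, choose $b$ and $a_1,\dots,a_k$ to maximize the score of $(b,u)$, where $u=\frac1k\sum_j\delta_{(x_j,a_j)}$.
3. *Extend.* Set $\nu_0=u$. For $j=1,\dots,k$:
   - Define $\pi_j(s)$ as the action $a$ that maximizes the score of $\big(b,\ \nu_{j-1}+\frac1k(\delta_{(s,a)}-u)\big)$ under seed $j$.
   - Set $\nu_j=\nu_{j-1}+\frac1k(\delta_{(y_j,\pi_j(y_j))}-u)$.
4. *Act.* The global agent plays $b$. Each local agent $i$ independently draws a uniform $J\in[k]$ and plays $\pi_J(s_i)$.

Every measure scored here is a probability measure whose weights are multiples of $1/k^2$. The rules $\pi_j$ are evaluated only where they are needed.

### 3.2 Theoretical Guarantee

**Evaluation noise.** Let $\eta$ bound the expectation of the largest error that Algorithm 1 makes on any given list.

Fix $\theta\in(0,1/4]$. For a sufficiently large absolute constant $C_0$, define
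$$\Lambda=C_0(d/\theta)^{3/2}\sqrt{\ln q},\qquad K_h=\sum_{t=0}^{h-1}\gamma^t\Lambda^{t+1},\qquad \tau_h(k)=\frac{2\omega_*K_h}{k^{1/2-\theta}}.$$
Here $\omega_*=1$ if $d=1$, and $\omega_*=\sqrt{\ln(4eq^2)}$ if $d\ge2$. Also let $H_d=H$ if $d=1$, and $H_d=H+1$ if $d\ge2$.

**Theorem 3.1 (Upper bound).** For every model, every $n\ge k$ and every state $(g,s)$, the policy $\pi$ of Algorithm 2 satisfies
$$V^*_{n,H}(g,s)-V^\pi_{n,H}(g,s)\le32\,\tau_H(k)+4kH\eta.$$
Moreover, if $x$ lists the states of $k$ independent uniformly drawn agents, then $\mathbb E|V^*_{k,H}(g,x)-V^*_{n,H}(g,s)|\le7\tau_H(k)$.

**Theorem 3.2 (Lower bound).** Let $d\in\{1,2\}$, let $p$ be prime, and let $m\ge1$ be an integer with $p^{dm}\le q$. For every $k$,
$$\mathrm{Gap}(k)\ge\frac{\gamma^{H-1}}{13}\Big(1-\frac1p\Big)^{H_d-1}\min\left\{1,\sqrt{\frac{m^{H_d}}{kH+1}}\right\}.$$

Extra partners can be ignored, so the lower bound carries over to larger arities. Together, the theorems give our main conclusion.

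**Corollary 3.3 (The number of agents to sample).** Fix $H$, $d$ and $\gamma$. There are $c_1,c_2,\epsilon_0>0$ such that, for all $q\ge4$ and $\epsilon\le\epsilon_0$,
$$c_1\frac{(\ln q)^{H_d}}{\epsilon^2}\ \le\ k^*(\epsilon)\ \le\ c_2\frac{(\ln q)^{H_d}}{\epsilon^2}\,\ln^{3H}\!\Big(\frac{\ln q}{\epsilon}\Big).$$

**Corollary 3.4 (Infinite horizon).** Let $H=\infty$, and fix $d$ and $\gamma<1$. The lower and upper limits of $\ln(1/\mathrm{Gap}(k))/\ln k$ as $k\to\infty$ are positive for every $q$. As $q\to\infty$, both equal
$$(1+o(1))\frac{\ln(1/\gamma)}{\ln\ln q}.$$

**Nonlinear interactions.** We can also let agents react to a weighted field. For each $(g,b)$, let $\varphi:\mathcal Z^2\to[-1,1]^D$ be arbitrary, and define the field $u_\nu(z)=\nu(\varphi(z,\cdot))$. In each meeting, a participant with state and action $z$ draws a fresh signal from a law $\mathsf p(\cdot\mid z,u_\nu(z))\in\mathcal P([D])$, where $\nu$ is the current empirical distribution. Transitions and rewards may depend on the signals, and the stage reward is averaged over them. We assume that $u\mapsto\mathsf p(\cdot\mid z,u)$ is $L$-Lipschitz from $(\mathbb R^D,\ell_\infty)$ to $\ell_1$, with $L\ge1$.

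**Theorem 3.5.** Consider this model with $d\ge2$, and let Algorithm 1 add $\mathcal N(0,I/k)$ noise to the field whenever it simulates a signal. Then Theorem 3.1 holds with $\Lambda=C'\theta^{-3}\sqrt{\ln q}$ and with $32$ replaced by $C'$, where $C'$ depends only on $d,D,L$. In particular, $k^*(\epsilon)=\tilde\Theta((\ln q)^{H+1}/\epsilon^2)$ for fixed $H,\gamma,d,D,L$.

**Discussion 3.6.** With $\eta=1/(Hk^2)$, the noise term in Theorem 3.1 is $4/k$. Each decision then takes $(Hq^{k^5})^{O(H)}k^{5d}$ simulator calls and operations (Appendix D). This is large in $k$, but independent of $n$, $|\mathcal S_l|$ and $|\mathcal S_g|$.

**Discussion 3.7.** The loss of the rate $1/\sqrt k$ already occurs for small parameters. Take $H=\infty$, $\gamma=0.9$, $q=27$ and $d=1$. The proof of Corollary 3.4 with $p=m=3$ gives $\mathrm{Gap}(k)\ge k^{-0.47}$ for large $k$. The construction needs local actions, so it does not apply to the passive agents of Anand and Qu (2024).

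## 4 Proof Outline

**Step 1: Lipschitz Continuity in a Weak Seminorm.** For each reference measure $M$, we build a seminorm in which $V_h$ is Lipschitz on $\{\mu\le M\}$. Its test functions are only those needed to track the remaining $h$ steps. By the minimax theorem, if two populations are close in this seminorm, then any choice of actions for one can be imitated by the other. Each Bellman step replaces test functions $f(s,a)$ by $\max_af(s,a)$. This multiplies their complexity by about $\sqrt{\ln q}$.

**Step 2: Bounding the Sampling Error.** The reference measure must contain the sample, so the test functions depend on the sample. We enlarge the reference measure by an independent copy of the sample. This makes it symmetric in the two copies, and symmetrization then applies.

**Step 3: Extending the Plan.** Algorithm 2 replaces the plan by fresh agents in $k$ portions. We show that $Q_h$ is almost convex at this scale, so each greedy replacement loses only $O(\tau_h(k)/k)$ on average. The rule $\pi_j$ is fixed before $y_j$ is used. Hence the average rule does about as well on the population as on the second sample.

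**Step 4: The Lower Bound.** Each agent holds a noisy entry of a hidden tensor with $m^{H_d}$ entries. Its actions and the common noise carry out an interactive proof that removes one index of the tensor per step. An answer of only $m$ symbols at the last step then commits the system to a guess for every entry. Good guesses require many observed agents per entry.

## 5 Examples

The following examples illustrate the model. We report no simulations.

**Example 5.1 (Demand response).** The global action is a price and the global state includes the weather. Each household has its own building dynamics, its own comfort function and $q$ device settings. It pays a congestion cost that is Lipschitz in a weighted average of the other households' loads. Theorem 3.5 applies without grouping households into types.

**Example 5.2 (Epidemic control).** In a meeting, $j$ infects $i$ with a probability that depends on $W_{ij}$, on both medical histories and on both agents' precautions. Theorem 3.1 applies with $d=2$ for every matrix $W\in[0,1]^{n\times n}$.

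## 6 Conclusion, Limitations, and Future Work

**Conclusion.** At a fixed horizon, $\tilde\Theta((\log q)^{H+1}/\epsilon^2)$ observed agents per step are necessary and sufficient to control a heterogeneous, densely interacting population. The numbers of agents and of states play no role.

**Limitations and Future Work.** The bounds in Corollary 3.3 differ by logarithmic factors, and our running time is exponential in a polynomial of $k$. The lower bound concerns a common sample. It does not cover protocols in which each agent draws its own sample and information spreads by gossip. Our normalization is meaningful for dense networks, so sparse ones need other methods. Finally, as in Anand and Qu (2024), the global transition does not depend directly on the local agents.

## References

- S. Aaronson and A. Wigderson. Algebrization: a new barrier in complexity theory. *ACM Trans. Comput. Theory*, 2009.
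- N. Alon, W. Fernandez de la Vega, R. Kannan and M. Karpinski. Random sampling and approximation of MAX-CSPs. *J. Comput. Syst. Sci.*, 2003.
- E. Anand, R. Hoffmann, S. Liaw and A. Wierman. Graphon mean-field subsampling for cooperative heterogeneous multi-agent reinforcement learning. arXiv:2602.16196, 2026.
- E. Anand and I. Karmarkar. Learning approximate Nash equilibria in cooperative multi-agent reinforcement learning via mean-field subsampling. arXiv:2603.03759, 2026.
- E. Anand, I. Karmarkar and G. Qu. Mean-field sampling for cooperative multi-agent reinforcement learning. *NeurIPS*, 2025.
- E. Anand and G. Qu. Efficient reinforcement learning for global decision making in the presence of local agents at scale. arXiv:2403.00222, 2024.
- X. Bei and W. Wu. The optimizer's windfall: bounding hindsight gain under random restrictions. arXiv:2611.03468, 2026.
- I. Bender and R. Krauthgamer. Optimal sample complexity for Max-Cut. arXiv:2611.03205, 2026.
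- A. Block, Y. Dagan and A. Rakhlin. Majorizing measures, sequential complexities, and online learning. *COLT*, 2021.
- D. Foster and A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.
- S. He. Testing MAX-CUT in the adjacency matrix model: tight non-adaptive bounds and a cubic adaptive lower bound. arXiv:2611.00682, 2026.
- M. Kearns, Y. Mansour and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- C. Lund, L. Fortnow, H. Karloff and N. Nisan. Algebraic methods for interactive proof systems. *J. ACM*, 1992.
- C. Mathieu and W. Schudy. Yet another algorithm for dense max cut: go greedy. *SODA*, 2008.
- M. Motte and H. Pham. Quantitative propagation of chaos for mean field Markov decision process with common noise. arXiv:2207.12738, 2022.
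- A. Rakhlin, K. Sridharan and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Relat. Fields*, 2015.
- Y. Yang, R. Luo, M. Li, M. Zhou, W. Zhang and J. Wang. Mean field multi-agent reinforcement learning. *ICML*, 2018.
- G. Yaroslavtsev. Going for speed: sublinear algorithms for dense r-CSPs. arXiv:1407.7887, 2014.

---

**Outline of the Appendices.**

- Appendix A proves two lemmas on sequential complexity.
- Appendices B–D prove Theorem 3.1.
- Appendix E proves Theorem 3.2 and the corollaries.
- Appendix F proves Theorem 3.5.

Throughout, $\beta=1/2-\theta\in[1/4,1/2)$.

## A Mathematical Background

Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. A sequence $(x_t)$ is *predictable* if $x_t$ is a function of $\sigma_1,\dots,\sigma_{t-1}$. For a class $\mathcal C$ of functions on $\mathcal X$, put
$$R_T(\mathcal C)=\sup_{(x_t)\text{ predictable}}\ \mathbb E\sup_{f\in\mathcal C}\sum_{t=1}^T\sigma_tf(x_t).$$
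Flipping all signs shows that $R_T(-\mathcal C)=R_T(\mathcal C)$.

The *dual ball* of a seminorm on $\mathbb R^{\mathcal X}$ is $\{f:\xi(f)\le\|\xi\|\text{ for all }\xi\}$. It is convex and compact, its members satisfy $|f(x)|\le\|\delta_x\|$, and $\|\xi\|$ is the maximum of $\xi(f)$ over it. We write $R_T(\|\cdot\|)=\sup\mathbb E\|\sum_t\sigma_t\delta_{x_t}\|$ for its complexity.

**Lemma A.1 (Mixtures).** Let $(\mathcal C_y)_{y\in\mathcal Y}$ be finitely many classes of functions bounded by $B$, each with $R_T(\mathcal C_y)\le R$. Fix a predictable sequence and let $X_y=\sup_{f\in\mathcal C_y}\sum_t\sigma_tf(x_t)$. For any nonnegative measure $M$ on $\mathcal Y$ with $|M|\ge1$,
$$\mathbb E\max_{\rho\in\mathcal P(\mathcal Y),\ \rho\le M}\ \sum_y\rho(y)X_y\le R+B\sqrt{2T\ln|M|}.$$
In particular, $R_T(\bigcup_y\mathcal C_y)\le R+B\sqrt{2T\ln|\mathcal Y|}$.

*Proof.* Fix $y$. Define
$$U_t(\xi)=\sup\ \mathbb E\sup_{f\in\mathcal C_y}\Big[\xi(f)+\sum_{i=t+1}^T\sigma_if(x_i')\Big],$$
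where the outer supremum is over sequences $(x'_i)$ that are predictable from $\sigma_{t+1},\dots,\sigma_T$. Then $U_0(0)\le R$. The two numbers $U_t(\xi\pm\delta_x)$ differ by at most $2B$, and their average is at most $U_{t-1}(\xi)$. For $\lambda>0$, this gives
$$\mathbb E_\sigma e^{\lambda U_t(\xi+\sigma\delta_x)}\le\cosh(\lambda B)\,e^{\lambda U_{t-1}(\xi)}.$$
Iterating yields $\mathbb Ee^{\lambda X_y}\le e^{\lambda R+\lambda^2B^2T/2}$.

By convexity, $\exp(\lambda\sum_y\rho(y)X_y)\le\sum_yM(y)e^{\lambda X_y}$ for every admissible $\rho$. By Jensen's inequality, the expectation in the lemma is at most $R+\lambda B^2T/2+\lambda^{-1}\ln|M|$. Optimize over $\lambda$. For the last claim, take $M$ to be counting measure. ∎

**Lemma A.2 (Composition).** Let $\mathcal C$ be a class of functions on $\mathcal S\times\mathcal A$, with $|\mathcal A|\le q$. Suppose its members are bounded by $\kappa>0$ and $R_T(\mathcal C)\le\kappa T^{1-\beta}$ for all $T$. Let each $\psi_s:\mathbb R^{\mathcal A}\to\mathbb R$ be 1-Lipschitz for $\ell_\infty$. Then
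$$R_T\big(\{s\mapsto\psi_s(f(s,\cdot)):f\in\mathcal C\}\big)\le C\theta^{-3/2}\sqrt{\ln q}\ \kappa T^{1-\beta}.$$

*Proof.* **Dimension.** Put $\alpha_j=\kappa2^{-j}$ and $D_j=2^{j/\beta}$. For $\mathcal G\subseteq\mathcal C$, let $\dim_j\mathcal G$ be the largest $l$ for which there are predictable points $z_t$ and numbers $w_t$, $t\le l$, with the following property: for each sign sequence, some $f\in\mathcal G$ has $\sigma_t(f(z_t)-w_t)\ge\alpha_j$ for all $t\le l$. Set $\dim_j\emptyset=-1$. Summing over $t$ and taking expectations gives $\alpha_jl\le\kappa l^{1-\beta}$. Hence $\dim_j\mathcal C\le D_j$.

**Predictors.** Fix a predictable sequence $(s_t)$. List the at most $qT$ queries $(s_t,a)$ in order of $t$, with a fixed order on $a$. We define a predictor at each level $j\ge0$. Level $0$ always outputs $0$.

Level $j\ge1$ maintains a class $\mathcal G$, initially $\mathcal C$. At a query $z$, it reads the output $w$ of level $j-1$ and splits $[w-8\alpha_j,w+8\alpha_j]$ into 16 closed cells of length $\alpha_j$. Call a cell $I$ *full* if
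$$\dim_j\{f\in\mathcal G:f(z)\in I\}=\dim_j\mathcal G.$$
If $\mathcal G\ne\emptyset$, two full cells are at distance less than $2\alpha_j$. Otherwise we could query $z$ first, with $w_1$ the midpoint of the gap between them, and exceed $\dim_j\mathcal G$.

The predictor also receives *advice*, which marks at most $D_j$ positions in the list with cell numbers. At a marked position, it outputs the center of the marked cell $I$ and removes from $\mathcal G$ all $f$ with $f(z)\notin I$. Elsewhere, it outputs the center of the first full cell, or of the first cell if none is full.

For every $f\in\mathcal C$ and every sign sequence, some advice makes each level $j$ accurate to within $4\alpha_j$ on all queries. This holds at level $0$. Given level $j-1$, the value $f(z)$ lies in one of the 16 cells. Mark the query with that cell exactly when the cell is not full. Then $f$ stays in $\mathcal G$, each mark lowers $\dim_j\mathcal G$, and every output is within $4\alpha_j$ of $f(z)$.

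**Chaining.** Let $J$ be the largest $j$ with $D_j\le T$, so that $\alpha_J\le2\kappa T^{-\beta}$. Put $v_j=\ln(T/D_j)$. For $j\le J$, the number of choices of advice at level $j$ is at most
$$\sum_{i\le D_j}\binom{qT}{i}16^i\le(16eqT/D_j)^{D_j}.$$
The ratio $D_j/D_{j-1}$ lies in $[4,16]$. So the number $N_j$ of choices for levels $1,\dots,j$ together satisfies $\ln N_j\le CD_j(\ln q+v_j)$.

For fixed advice, let $Y_t^j$ be $\psi_{s_t}$ applied to the level-$j$ outputs at $(s_t,\cdot)$. This sequence is predictable, and $|Y_t^j-Y_t^{j-1}|\le8\alpha_j$. By the sub-Gaussian maximal inequality,
$$\mathbb E\max_{\text{advice}}\sum_t\sigma_t(Y_t^j-Y_t^{j-1})\le8\alpha_j\sqrt{2T\ln N_j}\le C\kappa T^{1-\beta}e^{-\theta v_j}\sqrt{\ln q+v_j}.$$
Level $0$ contributes mean zero, and the error remaining after level $J$ contributes at most $4\alpha_JT\le8\kappa T^{1-\beta}$. The $v_j$ are nonnegative and at least $\ln4$ apart, and $\sqrt v\,e^{-\theta v}\le\theta^{-1/2}e^{-\theta v/2}$. Therefore $\sum_je^{-\theta v_j}\sqrt{\ln q+v_j}\le C\theta^{-3/2}\sqrt{\ln q}$. ∎

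## B Proof of the Lipschitz Continuity Bound

For $t\ge1$, put $\omega(t)=1$ if $d=1$, and $\omega(t)=\sqrt{\ln(eqt)}$ if $d\ge2$. Then $\omega\ge1$, $\omega_*=\omega(4q)$, and
$$\omega(qt)\le\sqrt2\,\omega(t),\qquad\omega(t^d)\le\sqrt d\,\omega(t),\qquad\sqrt{(d-1)\ln t}\le\sqrt d\,\omega(t).\tag{2}$$

**Definition B.1.** A function $G:\mathcal P(\mathcal X)\to\mathbb R$ is *$K$-regular* if there are seminorms $\|\cdot\|_M$, indexed by the nonnegative measures with $|M|\ge1$ and nondecreasing in $M$, such that:

- **(R1)** $|G(\mu)-G(\mu')|\le\|\mu-\mu'\|_M$ whenever $\mu,\mu'\le M$.
- **(R2)** $\|\delta_x\|_M\le K$ for all $x$, and $R_T(\|\cdot\|_M)\le K\omega(|M|)T^{1-\beta}$ for all $T$.

Such a function is $K$-Lipschitz for $\ell_1$, and so is continuous.

**Lemma B.2.**

1. If $|f|\le1$, then $\mu\mapsto\mu(f)$ is 1-regular.
2. If $G_i$ is $K^{(i)}$-regular and $c_i\ge0$, then $\sum_ic_iG_i$ is $\sum_ic_iK^{(i)}$-regular.
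3. If $G$ is $K$-regular and $P$ is a Markov kernel, then $\mu\mapsto G(\mu P)$ is $K$-regular.
4. If $G$ is $K$-regular on $\mathcal P(\mathcal X^d)$, then $\nu\mapsto G(\nu^{\otimes d})$ is $3d^{3/2}K$-regular.

*Proof.* For part 1, use the seminorm $|\xi(f)|$, whose complexity is at most $\sqrt T$. For part 2, add the seminorms with weights $c_i$.

For part 3, use $\|\xi P\|_{MP}$, and note that $|MP|=|M|$. To bound its complexity, draw $y_t\sim P(\cdot\mid x_t)$ using auxiliary randomness independent of the signs. Given that randomness, $(y_t)$ is predictable. Jensen's inequality gives (R2).

For part 4 and $y\in\mathcal X^{d-1}$, let $\xi\otimes_l\delta_y$ be the product measure with $\xi$ in position $l$ and $y$ in the other positions. Define
$$\|\xi\|'_M=\sum_{l=1}^d\ \max_{\rho\le M^{\otimes(d-1)}}\ \sum_y\rho(y)\,\|\xi\otimes_l\delta_y\|_{M^{\otimes d}},$$
where $\rho$ ranges over probability measures. This is nondecreasing in $M$, and $\|\delta_x\|'_M\le dK$. Property (R1) follows from
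$$\nu^{\otimes d}-\nu'^{\otimes d}=\sum_l\nu'^{\otimes(l-1)}\otimes(\nu-\nu')\otimes\nu^{\otimes(d-l)}.$$
By Lemma A.1, each of the $d$ terms has complexity at most $K\omega(|M|^d)T^{1-\beta}+K\sqrt{2T(d-1)\ln|M|}$. Now apply (2). ∎

For a measure $M$ on states, write $M^+(s,a)=M(s)$. If $\mu\le M$, then every $\nu\in\mathcal L(\mu)$ satisfies $\nu\le M^+$.

**Lemma B.3 (Optimizing the actions).** For each $b\in\mathcal A_g$, let $G_b$ be $K$-regular on $\mathcal P(\mathcal Z)$, with seminorms $\|\cdot\|_{b,M}$. Then $V(\mu)=\max_b\max_{\nu\in\mathcal L(\mu)}G_b(\nu)$ is $C\theta^{-3/2}\sqrt{\ln q}\,K$-regular. Its seminorms $\|\cdot\|_M^\vee$ can be chosen so that, for all $b,\mu,\mu'$ and $\nu\in\mathcal L(\mu)$,
$$\min_{\nu'\in\mathcal L(\mu')}\|\nu-\nu'\|_{b,M^+}\le\|\mu-\mu'\|^\vee_M.\tag{3}$$

*Proof.* Let $\mathcal C_{b,M}$ be the dual ball of $\|\cdot\|_{b,M^+}$, and write $f^\vee(s)=\max_af(s,a)$. Define
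$$\|\xi\|_M^\vee=\max_b\max_{f\in\mathcal C_{b,M}}|\xi(f^\vee)|.$$
This is nondecreasing in $M$, and $\|\delta_s\|_M^\vee\le K$. By the minimax theorem for bilinear functions on compact convex sets,
$$\min_{\nu'\in\mathcal L(\mu')}\max_{f\in\mathcal C_{b,M}}(\nu-\nu')(f)=\max_{f\in\mathcal C_{b,M}}\big[\nu(f)-\mu'(f^\vee)\big].$$
Since $\nu(f)\le\mu(f^\vee)$, this proves (3).

For $\mu,\mu'\le M$, apply (3) to a maximizer $(b,\nu)$ for $\mu$. It gives $V(\mu)-V(\mu')\le\|\mu-\mu'\|_M^\vee$, and (R1) follows by symmetry.

For (R2), apply Lemma A.2 to each $\mathcal C_{b,M}$, with $\psi_s=\max$ and $\kappa=K\omega(q|M|)\le\sqrt2K\omega(|M|)$. By Lemma A.1, the union over $b$ and over both signs adds at most $K\sqrt{2T\ln(2q)}$. ∎

**Theorem B.4.** The functions $Q_h(g,b,\cdot)$ and $V_h(g,\cdot)$ are $K_h$-regular, with seminorms related by (3).

*Proof.* We use induction, starting from $V_0=0$ and $K_0=0$. By (1) and Lemma B.2, $Q_h(g,b,\cdot)$ is $3d^{3/2}(1+\gamma K_{h-1})$-regular. By Lemma B.3, for large $C_0$ both functions are regular with constant $\Lambda(1+\gamma K_{h-1})=K_h$. ∎

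We take $C_0$ large enough that $\Lambda\ge2d^{3/2}$. In particular,
$$\gamma\,\tau_{h-1}(k)\le\tau_h(k)/2.\tag{4}$$

## C Bounding the Sampling Error

**Lemma C.1.** Let $\|\cdot\|_M$ be nondecreasing seminorms on $\mathbb R^{\mathcal S\times\mathcal A}$ that satisfy (R2), where $|\mathcal A|\le q$. Let $y_j\sim\mu_j$, $j\in[k]$, be independent. Let each $\pi_j:\mathcal S\to\mathcal A$ be determined by $y_1,\dots,y_{j-1}$. For any fixed $M_0$ with $1\le|M_0|\le2$,
$$\mathbb E\Big\|\frac1k\sum_j\big(\delta_{(y_j,\pi_j(y_j))}-\mu_j\otimes\pi_j\big)\Big\|_{(M_0+F_y)^+}\le2\omega_*Kk^{-\beta}.$$

*Proof.* Let $y'$ be an independent copy of $y$. Given $y$, the mean of $\delta_{(y_j',\pi_j(y_j'))}$ is $\mu_j\otimes\pi_j$. By Jensen's inequality and monotonicity, the left side is at most
$$\frac1k\,\mathbb E\Big\|\sum_j\big(\delta_{(y_j,\pi_j(y_j))}-\delta_{(y_j',\pi_j(y_j'))}\big)\Big\|_{(M_0+F_y+F_{y'})^+}.$$
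Generate $(y,y')$ by drawing independent $w_j^{+},w_j^{-}\sim\mu_j$ and setting $y_j=w_j^{\sigma_j}$ and $y_j'=w_j^{-\sigma_j}$. Condition on all the $w_j^\pm$. The reference measure is then fixed and has mass at most $4q$. The sum becomes
$$\sum_j\sigma_j\delta_{(w_j^+,\pi_j(w_j^+))}-\sum_j\sigma_j\delta_{(w_j^-,\pi_j(w_j^-))}.$$
Both sequences of points are predictable, so (R2) applies to each. ∎

Take $\mathcal A$ to be a single point and $M_0$ to be the average law. If $G$ is $V_h(g,\cdot)$ or $Q_h(g,b,\cdot)$, and $x_1,\dots,x_k$ are independent with average law $\rho$, we obtain
$$\mathbb E|G(F_x)-G(\rho)|\le\tau_h(k).\tag{5}$$

Now fix $s\in\mathcal S_l^k$, and let $(b,F_s\otimes\pi)$ attain $V_h(g,F_s)$. Drawing $a_j\sim\pi(s_j)$ independently and applying (5) gives
$$V_h(g,F_s)-\tau_h(k)\ \le\ \max_{b,\ a\in\mathcal A_l^k}Q_h(g,b,F_{(s,a)})\ \le\ V_h(g,F_s).\tag{6}$$

**Lemma C.2.** For every $N$ and all arguments,
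$$|Q^*_{N,h}(g,b,z)-Q_h(g,b,F_z)|\le2\tau_h(N),\qquad|V^*_{N,h}(g,s)-V_h(g,F_s)|\le3\tau_h(N).$$

*Proof.* We use induction on $h$, the case $h=0$ being trivial. Given $(g,b,z)$, the next local states are independent of each other and of $g'$, with average law $F_z^{\otimes d}P_{g,b}$. By the induction hypothesis, (5) and (4), the first difference is at most $4\gamma\tau_{h-1}(N)\le2\tau_h(N)$. Maximizing over actions and using (6) gives the second bound. ∎

The second claim of Theorem 3.1 follows from (5) and Lemma C.2 with $N=k$ and $N=n$.

## D Bounding the Optimality Gap

**Lemma D.1 (Approximate convexity).** Let $\zeta\ge0$ have mass $1-1/k$, and let $z\sim\rho$. Then
$$\mathbb E\,Q_h(g,b,\zeta+\delta_z/k)\ge Q_h(g,b,\zeta+\rho/k)-\tau_h(k)/k.$$

*Proof.* Each of $Q_h(g,b,\cdot)$ and $V_h(g,\cdot)$ is a pointwise maximum of functions of the form
$$J(\nu)=\sum_{t<h}\gamma^t\,\nu^{\otimes d^{t+1}}(f_t),\qquad0\le f_t\le1.$$
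This follows from (1) by induction. Substituting $\nu=\mu\otimes\pi$ for a fixed rule $\pi$ preserves the degree of each term. Substituting $\mu=\nu^{\otimes d}P_{g,b}$ multiplies it by $d$. The maximizer may be chosen separately for each $g'$.

Choose $J$ attaining the maximum at $\zeta+\rho/k$, and consider a term of degree $l$. We can couple $l$ draws from $\zeta+\delta_z/k$, with $z\sim\rho$, and $l$ draws from $\zeta+\rho/k$ so that they agree unless at least two draws select the component of mass $1/k$. This event has probability at most $\min\{1,(l/k)^2\}\le(l/k)^{3/2}$. Hence
$$J(\zeta+\rho/k)-\mathbb EJ(\zeta+\delta_z/k)\le k^{-3/2}\sum_{t<h}\gamma^td^{3(t+1)/2}\le K_hk^{-3/2}\le\tau_h(k)/k.$$
Since $Q_h\ge J$ everywhere, the lemma follows. ∎

**Lemma D.2 (One step).** Let $(b,z)$ be the global action and the state-action pairs produced by Algorithm 2 at $(g,s)$. Then
$$\mathbb E\,Q_h(g,b,F_z)\ge V_h(g,F_s)-14\tau_h(k)-4k\eta.$$

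*Proof.* Write $\mu=F_s$, $\tau=\tau_h(k)$ and $Q=Q_h(g,b,\cdot)$. Since $\beta\ge1/4$, we have $\tau_h(k^5)\le\tau/k$. By Lemma C.2, the scores on any list estimate $Q_h$ with expected largest error at most $\eta'=2\tau/k+\eta$. Choosing the best score therefore loses at most $2\eta'$ in expectation.

*The plan.* By (6) and (5),
$$\mathbb EQ(u)\ge V_h(g,\mu)-2\tau-2\eta'.$$

*The replacements.* Fix $j$. Condition on $x$, on $y_1,\dots,y_{j-1}$ and on the seeds before $j$. Put
$$\zeta=\nu_{j-1}-u/k\ge0,\qquad M_j=\mu+F_x+\frac1k\sum_{i<j}\delta_{y_i}.$$
Since $u\in\mathcal L(F_x)$, (3) gives $\rho\in\mathcal L(\mu)$ with $\|u-\rho\|_{b,M_j^+}\le\|F_x-\mu\|_{M_j}^\vee$.

The state $y_j$ has law $\mu$, and the best action for it is at least as good as one drawn from $\rho(\cdot\mid y_j)$. Both $\zeta+\rho/k$ and $\nu_{j-1}=\zeta+u/k$ are at most $M_j^+$. By Lemma D.1 and (R1), the conditional expectation of $Q(\nu_j)$ is thus at least
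$$\mathbb E_{z'\sim\rho}Q(\zeta+\delta_{z'}/k)-2\eta'\ \ge\ Q(\nu_{j-1})-\frac{\|F_x-\mu\|_{M_j}^\vee}{k}-\frac\tau k-2\eta'.$$
Now $M_j\le\mu+F_y+F_x$, and $x$ is independent of $y$. Conditionally on $y$, apply Lemma C.1 to the sample $x$, with a single action and $M_0=\mu+F_y$. This gives $\mathbb E\|F_x-\mu\|_{M_j}^\vee\le\tau$. Summing over $j$,
$$\mathbb EQ(\nu_k)\ge\mathbb EQ(u)-2\tau-2k\eta'.$$

*From the sample to the population.* We have $\nu_k=\frac1k\sum_j\delta_{(y_j,\pi_j(y_j))}$. Put $\bar\nu=\frac1k\sum_j\mu\otimes\pi_j$. Given $x$ and all seeds, $b$ is fixed and $\pi_j$ depends only on $y_1,\dots,y_{j-1}$. Lemma C.1 with $M_0=\mu$ and (R1) give $\mathbb E|Q(\nu_k)-Q(\bar\nu)|\le\tau$.

*The realized actions.* Given both samples and all seeds, $z_1,\dots,z_n$ are independent with average law $\bar\nu$. By (5), $\mathbb E|Q(F_z)-Q(\bar\nu)|\le\tau_h(n)\le\tau$.

The total loss is at most $6\tau+2(k+1)\eta'\le14\tau+4k\eta$. ∎

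**Proof of Theorem 3.1.** Let $E_h=\max_{g,s}[V_h(g,F_s)-V^\pi_{n,h}(g,s)]$, so that $E_0=0$. Applying (5) to the next local states gives
$$V_{n,h}^\pi(g,s)\ge\mathbb E\,Q_h(g,b,F_z)-\gamma\tau_{h-1}(k)-\gamma E_{h-1}.$$
By Lemma D.2,
$$E_h\le14\tau_h(k)+4k\eta+\gamma\tau_{h-1}(k)+\gamma E_{h-1}.$$
Induction using (4) yields $E_h\le29\tau_h(k)+4kh\eta$. By Lemma C.2, replacing $V_H$ by $V^*_{n,H}$ adds at most $3\tau_H(k)$. ∎

**Cost of Algorithm 1.** The simulated system has at most $A=q^{N+1}$ joint actions. For $m_0\ge2$, the recursion visits at most $(Am_0)^H$ state-action nodes. At each node, average the true optimal values of the $m_0$ successors. By Hoeffding's inequality, this average is more than $\eta/(2H)$ from its mean with probability at most $2e^{-m_0\eta^2/(2H^4)}$.

If no node deviates in this way, all outputs are accurate to within $\eta/2$. The error never exceeds $H$. Hence some $m_0=\mathrm{poly}(H,N\ln q,1/\eta)$ gives evaluation noise $\eta$. Each reward takes $N^d$ evaluations of $r$, which gives the bound in Discussion 3.6.

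## E Proof of the Lower Bound

**Proof of Theorem 3.2.** Put $\ell=H_d$, $T=\ell-1$, $\delta=1-1/p$ and $\mathbb F=\mathbb F_p$. Number the steps $1,\dots,H$.

*The model.* A local agent starts with an *address* $x\in[m]^\ell$ and a *claim* $c_0\in\{0,1\}\subseteq\mathbb F$. If $d=2$, it also has a private vector in $\mathbb F^m$. Its later states record these data and its past actions. At each step $t\le T$, it plays a vector $a_t\in\mathbb F^m$.

The global state counts steps. After each step $t\le H-1$, it also records a fresh uniform *challenge* $\rho_t\in\mathbb F^m$. Define
$$c_t=c_{t-1}\,\rho_t(x_t)+\sum_{j\ne x_t}a_t(j)\,\rho_t(j),\qquad t\le T.$$
The only reward is paid at step $H$. It equals $\mathbf 1\{c_T=v(x_\ell)\}$, where the *answer* $v\in\mathbb F^m$ is supplied as follows.

- If $d=1$, then $T=H-1$, and $v$ is the global action at step $H$.
- If $d=2$, then $T=H$. Local actions lie in $\mathbb F^m\times\mathbb F^m$, with first component $a_t$. The last challenge $\rho_H$ is the partner's private vector, and $v$ is the second component of the partner's action at step $H$.

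After step $H$ the system is absorbed. No agent has more than $p^{dm}\le q$ actions.

*The initial state.* Draw a tensor $w:[m]^\ell\to\{0,1\}$ uniformly, and put
$$\lambda=\frac13\min\Big\{1,\sqrt{m^\ell/(kH+1)}\Big\}.$$
Given $w$, the agents are independent. Addresses and private vectors are uniform, and $c_0=w(x)$ with probability $(1+\lambda)/2$. We say that an agent *misses* if $c_T\ne v(x_\ell)$.

*A policy that knows $w$.* Let $w_0=w$ and
$$w_t(x_{t+1},\dots,x_\ell)=\sum_j\rho_t(j)\,w_{t-1}(j,x_{t+1},\dots,x_\ell).$$
Play $a_t=w_{t-1}(\cdot,x_{t+1},\dots,x_\ell)$ and $v=w_T$. The error $e_t=c_t-w_t(x_{t+1},\dots,x_\ell)$ then satisfies $e_t=e_{t-1}\rho_t(x_t)$. So the miss probability is $\frac{1-\lambda}2\delta^T$. For each fixed $w$ this is an admissible policy, so the optimal policy does at least as well.

*Conflicting claims cannot both succeed.* Fix any function $v(\rho_1,\dots,\rho_T)$. Let $\mathrm{miss}_v(x,c)$ be the least miss probability from address $x$ and claim $c$, over strategies in which $a_t$ depends only on $\rho_1,\dots,\rho_{t-1}$.

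Run optimal strategies for $(x,0)$ and $(x,1)$ on the same challenges. If their claims differ at time $t-1$, their difference at time $t$ is a nonzero linear form in $\rho_t$. It is therefore nonzero with probability $\delta$. If the final claims differ, at least one strategy misses. Thus
$$\mathrm{miss}_v(x,0)+\mathrm{miss}_v(x,1)\ge\delta^T.\tag{7}$$

*A $k$-sample policy.* Condition on the policy's randomness and on the sampled indices. These form a set $O$ with $|O|\le kH$. Fix an agent $i\notin O$. If $d=2$, also fix a partner $j\notin O\cup\{i\}$, and condition on all private vectors except that of $j$. Let $\mathcal D$ list the addresses and initial claims of the agents in $O$, together with those of $j$ if $d=2$.

Local transitions ignore partners. So the public history is determined by the data of $O$ and the challenges revealed so far. It follows that the answer is a function $v_{\mathcal D}(\rho_1,\dots,\rho_T)$. Also, given its own initial data and $\mathcal D$, agent $i$ chooses $a_t$ as a function of $\rho_1,\dots,\rho_{t-1}$.

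Given $w$, the data of $i$ are independent of $\mathcal D$. By (7), the miss probability of $i$ is at least
$$\frac{1-\lambda}2\delta^T+\lambda\,m^{-\ell}\sum_x\mathbb E\,\mathrm{miss}_{v_{\mathcal D}}(x,w(x)).\tag{8}$$

Fix $x$ and all entries of $w$ other than $w(x)$. Let $\mathbb P_c$ be the law of $\mathcal D$ when $w(x)=c$. Then
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le(kH+1)\,m^{-\ell}\lambda\ln\frac{1+\lambda}{1-\lambda}\le3(kH+1)\,m^{-\ell}\lambda^2\le\frac13.$$
By Pinsker's inequality, $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/2$. Using (7) again,
$$\frac12\sum_{c\in\{0,1\}}\mathbb E_c\,\mathrm{miss}_{v_{\mathcal D}}(x,c)\ge\frac{\delta^T}2\big(1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\big)\ge\frac{\delta^T}4.$$
So (8) exceeds the miss probability of the informed policy by at least $\lambda\delta^T/4$.

The excluded agents, or pairs, make up a fraction of at most $(2kH+1)/n$. The gap, averaged over initial states, is therefore at least
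$$\gamma^{H-1}\Big(\frac{\lambda\delta^T}4-\frac{2kH+1}n\Big).$$
Some initial state has at least the average gap. Taking $n$ large proves the theorem. ∎

**Proof of Corollary 3.3.** For the lower bound, take $p=2$ and $m=\lfloor\frac12\log_2q\rfloor$. If $\epsilon<\gamma^{H-1}2^{1-H_d}/13$, then $\mathrm{Gap}(k)\le\epsilon$ forces $kH+1=\Omega(m^{H_d}/\epsilon^2)$.

For the upper bound, take $k\ge55$, $\theta=1/\ln k$ and $\eta=1/(Hk^2)$. Then $k^\theta=e$ and $K_H\le2\Lambda^H$, so
$$\mathrm{Gap}(2k)=O\big((\ln k)^{3H/2}(\ln q)^{H_d/2}/\sqrt k\big).$$
This is at most $\epsilon$ when $k$ is a sufficiently large constant multiple of $X\ln^{3H}X$, where $X=(\ln q)^{H_d}/\epsilon^2$. ∎

**Proof of Corollary 3.4.** Run Algorithm 2 with horizon $h=\lceil\beta\ln k/\ln\Lambda\rceil$ and $\eta=1/(hk^2)$, and act arbitrarily afterwards. Truncation costs at most $\gamma^h/(1-\gamma)$. Also $K_hk^{-\beta}\le h\Lambda\max\{k^{-\beta},\Lambda\gamma^h\}$. So the lower limit is at least
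$$\beta\min\{1,\ \ln(1/\gamma)/\ln\Lambda\}>0.$$

Conversely, use the model of Theorem 3.2 with $d=1$ and $m=\lfloor\log_pq\rfloor\ge2$. Take the least horizon $h$ with $m^h\ge kh+1$, so that $h=(1+o(1))\ln k/\ln m$. No reward is paid after step $h$, so $\mathrm{Gap}(k)\ge(\gamma\delta)^{h-1}/13$. The upper limit is therefore at most $\ln(1/(\gamma\delta))/\ln m$.

For fixed $\theta$ and $p$, as $q\to\infty$ we have $\ln\Lambda\sim\frac12\ln\ln q$ and $\ln m\sim\ln\ln q$. Letting $\theta\to0$ and $p\to\infty$ completes the proof. ∎

## F Extension to Lipschitz Fields

**Proof of Theorem 3.5.** Constants in this appendix may depend on $d,D,L$. Put $\Psi(\nu)(z,c)=\nu(z)\,\mathsf p(c\mid z,u_\nu(z))$. The mean-field recursion is (1) with $\Psi(\nu)^{\otimes d}$ in place of $\nu^{\otimes d}$. The next local states are still independent, with the corresponding average law. We need to re-establish regularity and approximate convexity.

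*Regularity.* Let $G$ be $K$-regular on $\mathcal P(\mathcal Z\times[D])$. Given $M$, let $\mathcal C$ be the dual ball for the reference measure $(z,c)\mapsto M(z)$. For $f\in\mathcal C$ and a probability measure $\rho\le M$, put
$$f_\rho(z)=\sum_c\mathsf p(c\mid z,u_\rho(z))f(z,c).$$
Then $(\Psi(\nu)-\Psi(\nu'))(f)=(\nu-\nu')(f_\nu)+\nu'(f_\nu-f_{\nu'})$. Hence $G\circ\Psi$ satisfies (R1) with the nondecreasing seminorms
$$\|\xi\|'_M=\sup_{f,\rho}|\xi(f_\rho)|+KL\max_\rho\sum_z\rho(z)\,\|\xi(\varphi(z,\cdot))\|_\infty.$$
These satisfy $\|\delta_z\|'_M\le K(1+L)$. By two applications of Lemma A.1, the second term has complexity $O(K\omega(|M|)\sqrt T)$.

For the first term, consider the functions
$$(z,c,\pm)\mapsto f(z,c)\pm KL\,u_\rho(z)_c.$$
By (R2) for $G$, and by Lemma A.1 applied to singleton classes, their complexity is $O(K\omega(|M|)T^{1-\beta})$. Half-sums and half-differences of these $2D$ values recover $f(z,\cdot)$ and $KL\,u_\rho(z)$. If we clip the half-sums to $[-K,K]$, then $f_\rho(z)$ is a 2-Lipschitz function of the $2D$ values for $\ell_\infty$. Apply Lemma A.2 with $2D$ in place of $q$, and Lemma A.1 for the two signs. This shows that $G\circ\Psi$ is $O(\theta^{-3/2}K)$-regular.

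Theorem B.4 and Appendix C therefore hold with $\Lambda=C'\theta^{-3}\sqrt{\ln q}$. This proves the claim about values.

*Approximate convexity.* Let $\tilde{\mathsf p}$ be the Gaussian smoothing of $\mathsf p$ used by Algorithm 1. It is $L$-Lipschitz, it lies within $L\sqrt{D/k}$ of $\mathsf p$ in $\ell_1$, and its second derivatives are $O(\sqrt k)$. We mark the smoothed model by tildes. The regularity bound applies to it as well.

As in Lemma D.1, $\tilde Q_h$ is a pointwise maximum of functions $\sum_{t<h}\gamma^tJ_t$. Each $J_t$ is an average, over global trajectories, of a bounded linear functional composed with $t+1$ maps of the form $\nu\mapsto\tilde\Psi(\nu)^{\otimes d}P$, where $P$ is a Markov kernel. In $\ell_1$, each such map has first derivative at most $d(1+L)$ and second derivative $O(\sqrt k)$. By the chain rule, the second derivative of $J_t$ is at most $C_1^{t+1}\sqrt k$ for some constant $C_1$.

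Expand $J_t$ about $\zeta+\rho/k$. The increment $(\delta_z-\rho)/k$ has mean zero and norm at most $2/k$, so the expected loss is at most $2C_1^{t+1}k^{-3/2}$. Choose $C'$ so that $\Lambda\ge2C_1$. Then Lemma D.1 holds for $\tilde Q_h$, and Lemma D.2 holds for $\tilde Q_h$ and $\tilde V_h$.

*Removing the smoothing.* The function $Q_h$ is a $K_h$-Lipschitz function of $\Psi(\nu)$ for $\ell_1$. Therefore
$$\|V_h-\tilde V_h\|_\infty\le\|Q_h-\tilde Q_h\|_\infty\le K_hL\sqrt{D/k}+\gamma\|V_{h-1}-\tilde V_{h-1}\|_\infty.$$
By induction and (4), both differences are at most $2K_hL\sqrt{D/k}\le L\sqrt D\,\tau_h(k)$. So Lemma D.2 holds for the true model with $14+2L\sqrt D$ in place of $14$. The proof of Theorem 3.1 then applies with this change of constant.

The upper bound on $k^*(\epsilon)$ follows by taking $\theta=1/\ln k$. The lower bound is inherited from Theorem 3.2, since a model may ignore the signals. ∎
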